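# Approximating Scoring Rules When Each Voter Names Only Few Favorites

Claude

*Autonomous unpublished manuscript*

## Abstract

A short ballot usually asks a voter either for her top $\ell$ candidates or for a ranking of $\ell$ candidates chosen for her. We study a model that contains both formats. Each of $n$ independently sampled voters is asked at most $\ell$ times to name her favorite from a slate, and the slates may be arbitrary and adaptive. Suppose that the number $m$ of candidates is large and that $n$ exceeds a fixed polynomial in $m$. For every non-negative, non-increasing positional scoring rule, we bound the optimal approximation ratio from above and from below by the same explicit formula. The two bounds differ by a constant factor, and by factors of $O(\log^2 m)$ in the parameters of the formula.

It follows that the best expected ratio achievable for all these rules is $\min\{1,\sqrt{(\ell+\log n)/m}\}$, up to a factor of $O(\sqrt{\log m})$. Truncated ballots give only $O(\ell/m)$. It also follows that, for $k$ below a constant fraction of $m$, near-optimal $k$-approval winners can be found up to a threshold $k=\Theta(\ell+\log n)$ and not beyond it.

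## 1 Introduction

When an election has many candidates, each voter can be expected to list only a few of them. The organizer has to decide what to ask, and would like to know how much is lost by asking so little.

Bentert and Skowron [1] compared two options. In their deterministic approach a voter ranks her $\ell$ favorite candidates. In their randomized approach she ranks $\ell$ random candidates. Both are special cases of one ballot: *the voter is shown a slate and ranks her $\ell$ favorites from it*. The first approach uses the largest possible slate, and the second the smallest.

We ask what the best use of $\ell$ names per voter is. We allow slates of all sizes, and even a new, adaptively chosen slate for each name. With unlimited voters, such questions determine the score of every candidate under every positional rule [6, 7]. The problem is therefore a trade-off between ballot length, the number of voters, and the quality of the winner.

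### Our Contribution

Items 2–4 assume $m\ge A$ and $n\ge m^A$, where $A$ is a large absolute constant that we have not optimized.

1. Intermediate slates can be far better than both extremes (Section 3.1). For the Dowdall rule, the two known formats have expected ratio $O(\ell^2\log m/m)$, however many voters there are. One name from each of $O(m\log m/\varepsilon^2)$ voters gives ratio $1-\varepsilon$.

2. Our main result, Theorem 9, gives upper and lower bounds on the optimal ratio for each scoring rule. Up to logarithmic factors in $m$, a protocol can tell apart the first $\ell+\log n$ positions. It can locate later positions only to within a relative error of
$$\frac{1}{\sqrt{(\ell+\log n)\log n}}.$$
The ratio depends on how far the scoring function drops inside such a window, and on how far above its average value the drop starts. The protocols in Section 3 show each voter a single slate. The impossibility result in Section 4 covers all adaptive protocols.

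3. For the worst scoring rule, the optimal expected ratio is $\min\{1,\sqrt{(\ell+\log n)/m}\}$ up to a factor of $O(\sqrt{\log m})$. It is $\Theta(\sqrt{\ell/m})$ when $\ell\ge \ln n\ln^2 m$ (Corollary 10).

4. For $k$-approval with $k\le m/A$, there is a threshold at $k=\Theta(\ell+\log n)$, with no logarithmic gap (Theorem 11). In this sense, doubling the electorate is worth a constant number of places on the ballot.

### Related Work

Bentert and Skowron [1] bounded the ratios achievable with truncated ballots, and found a class of scoring rules that random $\ell$-subsets estimate without bias. Halpern, Hossain, and Tucker-Foltz [2] proved that no other scoring rule can be computed exactly from rankings of $\ell$-subsets. Like them, we hide a winner among statistically similar candidates. Their profiles are exactly indistinguishable, which cannot be arranged once all slates are allowed. Truncated ballots are studied further in [3, 4], and the number of complete rankings needed to predict a winner in [5].

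Block and Marschak [6] and Falmagne [7] showed how choice probabilities determine the distribution of each candidate's position. Our results bound the number of observations this takes. Chierichetti et al. [8] use polynomial approximation to predict choices from large slates using small ones. They restrict the slate, whereas we restrict only the answer.

Stable lotteries are due to Cheng et al. [9], and the form with independent draws appears in [10]. Ebadian et al. [11] used them to obtain distortion $O(\sqrt m)$, which implies an expected ratio of $\Omega(1/\sqrt m)$ for every scoring rule. Lemma 3 adapts their argument. The division of voters into groups in Section 4 follows the distortion lower bound of Boutilier et al. [12].

Combining a linear program with complex analysis is an idea from population recovery [13, 14]. Moment matching is a standard source of statistical lower bounds. In particular, Vinayak et al. [15] obtain the rate $1/\sqrt{\ell\log n}$ for learning a population of $n$ coins, each tossed $\ell$ times. Our setting additionally requires handling adaptive slates and multiplicative errors in very small scores.

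## 2 Preliminaries

Let $C$ be a set of $m$ candidates. A *profile* is a probability distribution over rankings of $C$. We write $\mathrm{pos}(c)$ for the position of $c$ in a random ranking, where position one is the best.

A *scoring function* is a non-increasing map $\lambda\colon[m]\to\mathbb R_{\ge0}$ with $\lambda(1)>0$. We put $\lambda(p)=0$ for $p>m$. The score of $c$ is $\mathrm{sc}_\lambda(c)=\mathrm E\,\lambda(\mathrm{pos}(c))$, also written $\mathrm{sc}(c)$, and $\mathrm{OPT}$ is the highest score. Two examples are:

- **$k$-approval:** $\lambda(p)=1$ for $p\le k$, and $\lambda(p)=0$ otherwise.
- **Dowdall:** $\lambda(p)=1/p$.

In every profile the average score of the candidates is $\bar\lambda=\frac1m\sum_p\lambda(p)$. Monotonicity gives
$$k\,\lambda(k)\le m\bar\lambda\qquad\text{for all }k. \tag{1}$$

**Definition 1.** Let $1\le \ell\le m$. An *$(\ell,n)$-protocol* has access to $n$ voters drawn independently from an unknown profile. A query shows one voter a non-empty slate $S\subseteq C$, and she names her favorite in $S$. Each voter answers at most $\ell$ queries. Queries may be randomized and may depend on all earlier answers. The protocol returns one candidate.

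Ranking the top $\ell$ members of a slate takes $\ell$ queries, so both formats of [1] are covered.

**Definition 2.** Let $\mathrm{apx}^{\mathrm E}(\lambda,\ell,n)$ be the supremum of all $\rho$ such that some $(\ell,n)$-protocol has expected score at least $\rho\cdot\mathrm{OPT}$ on every profile. Define $\mathrm{apx}^{\mathrm P}(\lambda,\ell,n)$ in the same way, but require score at least $\rho\cdot\mathrm{OPT}$ with probability at least $1/2$.

Our bounds are expressed through the following quantity.

**Definition 3.** For $k_0,\delta>0$, let $\Phi^{\mathrm E}(\lambda;k_0,\delta)$ be the minimum of $1$ and of
$$\max\left\{\frac{\lambda(k+\lceil\delta k\rceil)}{\lambda(k)},\ \sqrt{\frac{\bar\lambda}{\lambda(k)}}\right\}$$
over all integers $k\ge k_0$ with $\lambda(k)>0$. Define $\Phi^{\mathrm P}$ in the same way, without the square root.

Both versions are non-decreasing in $k_0$ and non-increasing in $\delta$. A statement about $\mathrm{apx}$ and $\Phi$ without superscripts holds for each version. Throughout, we write
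$$L=\ln m,\qquad d=\ln n,\qquad K=\ell+d,\qquad D=\sqrt{Kd}.$$
We call the election *large* if $m\ge A$ and $n\ge m^A$, where $A$ is a sufficiently large absolute constant.

We use two classical inequalities [19]. Let $g$ be a polynomial of degree at most $s$ with $|g|\le 1$ on $[-1,1]$.

- *Markov:* $|g'|\le s^2$ on $[-1,1]$.
- *Bernstein:* $|g(\zeta)|\le(\epsilon+\sqrt{1+\epsilon^2})^s\le e^{\epsilon s}$ for all complex $\zeta$ with $|\zeta|\le\epsilon$.

## 3 Protocols Based on Random Slates

### 3.1 A Comparison with the Two Known Formats

We begin by showing why the size of the slate matters.

**Proposition 1.** *Let $\ell<m$.*

(a) *A protocol that uses only top-$\ell$ ballots has expected ratio at most $\bar\lambda/\lambda(\ell+1)$.*

(b) *A protocol in which each voter ranks one set of $\ell$ candidates has expected ratio at most $20\ell^2\bar\lambda/\lambda(1)$.*

(c) *For the Dowdall rule and $0<\varepsilon<1$, one name from each of $O(m\log m/\varepsilon^2)$ voters gives ratio $1-\varepsilon$ with probability at least $1-1/m$.*

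*Proof.* For (a) and (b) we construct profiles $P_c$, one for each $c\in C$. They differ only by renaming, and $P_c$ treats the candidates other than $c$ symmetrically. Each produces the same distribution of answers as the uniform profile. The output is then independent of $c$, so its expected score, averaged over $c$, is $\bar\lambda$. It remains to make the score of $c$ in $P_c$ large.

(a) Draw a uniform ranking. If $c$ is not among the first $\ell$ candidates, move it to position $\ell+1$. Then $\mathrm{sc}(c)\ge\lambda(\ell+1)$.

(b) By (1) we may assume $m\ge20\ell^2$. Let $g$ be a polynomial of degree less than $\ell$. By Markov's inequality, $|g|$ is at least half of its maximum over $[1,m]$ at $m/(10\ell^2)$ or more integers of $[m]$. Hence $|g(1)|\le\frac{20\ell^2}{m}\sum_p|g(p)|$. By linear programming duality, there is a function $\varphi$ with $|\varphi|\le20\ell^2$ such that $g(1)=\frac1m\sum_p\varphi(p)g(p)$ for all such $g$.

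Let $\gamma=1/(20\ell^2)$. Place $c$ at position $p$ with probability $(1-\gamma\varphi(p))/m$, plus an additional $\gamma$ for $p=1$. Order the other candidates uniformly. The position of $c$ has the same moments of order less than $\ell$ as a uniform position. The probability that $c$ is $i$-th in a given $\ell$-set is a polynomial of degree less than $\ell$ in its position. So every $\ell$-set is ranked uniformly, while $\mathrm{sc}(c)\ge\gamma\lambda(1)$.

(c) Choose $s\in[m]$ with probability proportional to $1/s$, and show a uniform slate of size $s$. The voter names her $p$-th candidate with probability proportional to
$$\sum_{s=1}^m\frac1s\,\frac{\binom{m-p}{s-1}}{\binom ms}=\frac1m\sum_{s=1}^m\frac{\binom{m-p}{s-1}}{\binom{m-1}{s-1}}=\frac1p.$$
Each candidate is thus named with probability proportional to its score, and the largest of these probabilities is at least $1/m$. Return the most frequent name and apply Chernoff's bound. ∎

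For Dowdall we have $\bar\lambda=O(\log m/m)$, which gives the separation stated in the introduction.

### 3.2 Estimating the Positions of the Candidates

The following algorithm is non-adaptive and does not depend on the scoring rule.

**Algorithm 1.**

1. For each $c\in C$ and $s\in\{0,\dots,m-1\}$, take $\lfloor n/(2m^2)\rfloor$ new voters. Show each of them $c$ together with $s$ uniformly random other candidates, and ask for her top $\ell$.
2. For each $i<\ell$, record the fraction of these voters who put exactly $i$ members of the slate above $c$.
3. The expectations of these fractions are known linear functions of the distribution of $\mathrm{pos}(c)$. By linear programming, find a distribution on $[m]$ that predicts all fractions recorded for $c$ to within $n^{-1/3}/2$. If none exists, take any distribution. Call its cumulative distribution function $\hat F_c$.

Let $F_c(k)=\Pr[\mathrm{pos}(c)\le k]$, and define
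$$\delta=\frac{18000\,L}{D},\qquad \tau(k)=\begin{cases}k&\text{if }k\le K/51,\\ k+\lfloor\delta k\rfloor&\text{otherwise.}\end{cases}$$
In a large election $\delta\le1$, because $D\ge d\ge AL$.

**Theorem 2.** *In a large election, with probability at least $1-m^{-2}$, all $c$ and $k$ satisfy*
$$\hat F_c(k)\le F_c(\tau(k))+m^{-3}\qquad\text{and}\qquad F_c(k)\le\hat F_c(\tau(k))+m^{-3}.$$

*Proof.* By Hoeffding's inequality, all recorded fractions are within $n^{-1/3}/2$ of their expectations, except with probability $2m^3\exp(-n^{1/3}/(8m^2))\le m^{-2}$. Assume this event and fix $c$. The linear program is feasible, and the predictions of the true and estimated distributions differ by at most $n^{-1/3}$.

Let $\psi(j)$ be the estimated minus the true probability that exactly $j$ candidates are above $c$. Put
$$G(x)=\sum_j\psi(j)x^j,\qquad f(z)=G(e^{-z}).$$
Then $\sum_j|\psi(j)|\le2$, so $|f(z)|\le2$ for $\operatorname{Re}z\ge0$.

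*Step 1: what the ballots say about $G$.* Average the predictions over $s\sim\mathrm{Bin}(m-1,q)$. Given $j$, the number $X$ of slate members above $c$ is then $\mathrm{Bin}(j,q)$, and $\mathrm E\,\omega^X=(1-q+q\omega)^j$. Separating the terms with $X<\ell$ from the rest, and using $\ell n^{-1/3}\le n^{-1/4}$, we obtain
$$|G(1-q+q\omega)|\le n^{-1/4}+2|\omega|^\ell\qquad(0\le q\le1,\ |\omega|\le1).\tag{2}$$
With $\omega=0$, this gives $|f|\le n^{-1/4}$ on the positive real axis.

Apply Hadamard's three-lines theorem, in the variable $\log z$, between this axis and each half of the imaginary axis. Since $1-\frac2\pi|\arg z|\ge\frac2\pi\cos(\arg z)$, we get
$$|f(z)|\le2\exp\left(-\frac{d\operatorname{Re}z}{7|z|}\right)\qquad(\operatorname{Re}z>0).\tag{3}$$

*Step 2: the first positions.* If $k\le K/51$, then $k\le\ell$ or $k\le d/50$. In the first case, the slates with $s=m-1$ give $|\hat F_c(k)-F_c(k)|\le n^{-1/4}\le m^{-3}$.

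In the second case, (3) gives $|G(x)|\le2e^{-d/24}$ on the circle $|x|=1/e$. Cauchy's estimate then yields
$$\sum_{j<k}|\psi(j)|\le2e^{k-d/24}\le2e^{-d/50}\le m^{-3}.$$

*Step 3: a region where $f$ is small.* From now on let $k>K/51$. Set
$$a=\frac d{1000k},\qquad b=\frac D{1000k},\qquad\theta=\frac ab=\sqrt{\frac dK}\le 1.$$
We claim that
$$|f(z)|\le3e^{-d/144}\qquad(\operatorname{Re}z=a,\ |\operatorname{Im}z|\le2b).\tag{4}$$
For these $z$ we have $|z|\le3b\le\theta/6$ and $\operatorname{Re}z\ge\theta|z|/3$. If $\ell<d$, then $\theta>1/\sqrt2$ and (4) follows from (3).

If $\ell\ge d$, let $y=1-e^{-z}$. We have $|y|\le|z|$ and $|y-z|\le|z|^2/2$, so
$$\operatorname{Re}y\ge\theta|z|/6\ge|y|^2.$$
Take $q=|y|^2/\operatorname{Re}y\in(0,1]$ and $\omega=1-y/q$. Then $1-q+q\omega=e^{-z}$ and
$$|\omega|^2=1-(\operatorname{Re}y/|y|)^2\le1-\theta^2/36.$$
Since $\ell\theta^2\ge d/2$, inequality (2) proves (4).

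Write $z=u+i\xi$, and consider the rectangle $0\le u\le a$, $|\xi|\le2b$. The harmonic function
$$h(u,\xi)=\frac{\sinh(\pi u/(4b))}{\sinh(\pi a/(4b))}\cos\frac{\pi\xi}{4b}$$
is at most $1$ on the right side and vanishes on the other three. As $\log|f|$ is subharmonic, $\log(|f|/3)\le-dh/144$ throughout the rectangle. For $|\xi|\le b$ we have $h\ge u/(2a)$, because $a\le b$. Therefore
$$|f(u+i\xi)|\le3e^{-3ku}\qquad(0\le u\le a,\ |\xi|\le b).\tag{5}$$

*Step 4: inversion.* Let $\mathcal N$ be the standard normal distribution function. Put $\sigma=\sqrt{10L}/b$ and $x=k-1+\sigma\sqrt{8L}$. Then $2\sigma\sqrt{8L}\le\delta k$ and $x\le2k$. Laplace inversion for $\mathcal N$ gives
$$I:=\sum_j\psi(j)\,\mathcal N\!\left(\frac{x-j}\sigma\right)=\frac1{2\pi i}\int_{\operatorname{Re}z=a}f(z)\,e^{xz+\sigma^2z^2/2}\,\frac{\mathrm dz}z.$$
Move the parts of the contour with $|\xi|\ge b$ to the imaginary axis, joining them to the middle part by two horizontal segments. The Gaussian decay justifies this, and no pole is crossed.

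For $0\le u\le a$ we have $\sigma^2u^2/2\le5Lu/a\le ku/2$, since $d\ge10^4L$. By (5), and by $|f|\le 2$ on the imaginary axis, the whole new contour satisfies
$$\left|f(z)e^{xz+\sigma^2z^2/2}\right|\le3\exp\left(-\frac{ku}2-\frac{5L\xi^2}{b^2}\right).$$
On the three finite segments this is at most $3m^{-5}$, because $ka/2\ge5L$. The integral of $|\mathrm dz|/|z|$ over these segments is at most $2/\theta+2\le2\sqrt{m+1}+2$. The two rays contribute at most $3m^{-5}$ in total. Hence $|I|\le m^{-4}$.

Finally, $\mathcal N((x-j)/\sigma)$ is at least $1-m^{-4}$ for $j\le k-1$, and at most $m^{-4}$ for $j>k-1+\delta k$. Both inequalities of the theorem follow, with error $3m^{-4}\le m^{-3}$. ∎

### 3.3 Approximation Guarantees for Scoring Rules

Theorem 2 is of little use at positions where $\lambda$ drops abruptly. For those we compute an approximate stable lottery by multiplicative weights.

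**Algorithm 2** (with an integer parameter $r\ge 1$). Give each candidate weight one. Repeat the following $T=\lceil mr\log_2m\rceil$ times.

1. Draw $r$ candidates independently, with probabilities proportional to the weights. Let $S$ be the set drawn.
2. Draw a challenger $c$ uniformly from $C$, and ask a new voter for her favorite in $S\cup\{c\}$.
3. If $c\notin S$ and she names $c$, double the weight of $c$.

Pick one round uniformly at random, and return a uniform member $w'$ of its set $S$.

**Lemma 3.** *For every candidate $c$ and every $H\ge0$,*
$$\mathrm E\min\{\lambda(\mathrm{pos}(c)),H\}\le r\,\mathrm E\,\mathrm{sc}(w')+3H/r.$$

*Proof.* Say that $c$ *beats* $S$ if the voter strictly prefers $c$ to every member of $S$. Let $\beta_t(c)$ be the probability of this in round $t$, given the earlier rounds.

Among $r+1$ independent draws, at most one beats all the others. So the weighted average of $\beta_t$ is at most $1/(r+1)$, and in each round the total weight grows in expectation by a factor of at most $1+1/(mr)$. The expected number of doublings of $c$ is $\frac1m\sum_t\mathrm E\beta_t(c)$. By Jensen's inequality,
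$$\frac1m\sum_t\mathrm E\beta_t(c)\le\log_2m+\frac T{mr\ln2}.$$
Thus, for a fresh voter, $c$ beats the set of a random round with probability at most $3/r$. When $c$ does not beat $S$, we have $\lambda(\mathrm{pos}(c))\le\sum_{c'\in S}\lambda(\mathrm{pos}(c'))$. Taking expectations proves the lemma. ∎

**Theorem 4.** *In a large election, every scoring function satisfies*
$$\mathrm{apx}(\lambda,\ell,n)\ge\tfrac1{100}\,\Phi(\lambda;K/51,3\delta).$$

*Proof.* Run Algorithm 1, and let $w$ maximize the expectation of $\lambda\circ\tau$ under $\hat F_c$. Assume the event of Theorem 2.

Let $g\ge0$ be non-increasing and zero beyond $m$. Its expectation under either of $F_c$ and $\hat F_c$ is at least the expectation of $g\circ\tau$ under the other, minus $m^{-3}g(1)$. For the indicator of an initial segment this is Theorem 2, since $\tau$ is increasing. The general case follows by taking non-negative combinations.

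Apply this fact to $g=\lambda$ and to $g=\lambda\circ\tau$. With $\lambda^-=\lambda\circ\tau\circ\tau$, we get
$$\mathrm{sc}(w)\ge\max_c\mathrm{sc}_{\lambda^-}(c)-2m^{-3}\lambda(1).\tag{6}$$
We have $\lambda^-(1)=\lambda(1)$ and $\tau(\tau(k))\le(1+3\delta)k\le4k$. So the average of $\lambda^-$ is at least $\bar\lambda/7$. Together with (1), this gives
$$\mathrm{sc}(w)\ge\tfrac12\max_c\mathrm{sc}_{\lambda^-}(c)\ge\bar\lambda/14.\tag{7}$$

Let $\rho=\Phi(\lambda;K/51,3\delta)$. Put $H=\bar\lambda/\rho$ for version P and $H=\bar\lambda/\rho^2$ for version E. By Definition 3, each position $k$ satisfies $\lambda^-(k)\ge\rho\lambda(k)$ or $\lambda(k)\le H$. Hence
$$\lambda\le\lambda^-/\rho+\min\{\lambda,H\}.\tag{8}$$

For version P, (7) and (8) give $\rho\,\mathrm{OPT}\le2\,\mathrm{sc}(w)+\bar\lambda\le16\,\mathrm{sc}(w)$, so we return $w$.

For version E, also run Algorithm 2 with $r=\lceil1/\rho\rceil$. Since $\rho\ge m^{-1/2}$, the unused half of the voters suffices. By (7), (8) and Lemma 3,
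$$\rho\,\mathrm{OPT}\le2\,\mathrm{sc}(w)+2\,\mathrm E\,\mathrm{sc}(w')+3\bar\lambda\le44\,\mathrm{sc}(w)+2\,\mathrm E\,\mathrm{sc}(w').$$
Returning $w$ or $w'$ with equal probability gives expected ratio at least $(1-m^{-2})\rho/88\ge\rho/100$. ∎

## 4 Limits of All Protocols

### 4.1 What the Answers Reveal

Divide the candidates into $t\le m/2$ *decoys* and $M=m-t$ *fillers*. Assign to each decoy $z$ a distribution $\nu_z$ on $\{\ell,\dots,M\}$. The resulting *decoy profile* generates a voter as follows.

1. Choose a decoy $z$ uniformly, and draw $j\sim\nu_z$.
2. Order the fillers uniformly, and insert $z$ after the first $j$ of them.
3. Put the other decoys last, in a fixed order.

Let $Q_j$ be the distribution of the $\ell$-th smallest element of a uniform $j$-subset of $[M]$. The next lemma says that all questions to a voter together reveal no more than her decoy and one such number.

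**Lemma 5.** *On decoy profiles, every $(\ell,n)$-protocol can be simulated by a procedure that does not know the distributions $\nu_z$ and receives, for each voter, only her decoy $z$ and one sample $Y\sim Q_j$.*

*Proof.* Generate a voter from a uniform order $\pi$ of the fillers and an independent uniform $j$-set $U$ of fillers. She ranks $U$ in the order $\pi$, then $z$, then the other fillers in the order $\pi$, and then the other decoys. This gives the right distribution.

The simulator draws $\pi$ itself. To answer a query $S$, it goes through the fillers of $S$ in the order $\pi$ and looks up whether each belongs to $U$. It stops at the first member of $U$, which is the answer. If there is none, the answer is determined by $z$ and $\pi$. Each query thus uncovers at most one new member of $U$.

At every moment, the fillers not yet looked up are exchangeable. So however the slates are chosen, the results of new look-ups are distributed as successive bits of a uniform string of length $M$ with $j$ ones. The simulator never reads past the $\ell$-th one, whose index $Y$ has distribution $Q_j$. Given $Y$, the earlier $\ell-1$ ones are placed uniformly, whatever $j$ is. The simulator can therefore generate all the bits it needs from $Y$. ∎

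Next we show that, on a suitable interval, $Q_j$ is almost a polynomial in $j$ of degree $O(\log n)$.

**Lemma 6.** *In a large election, let $k$ be an integer with $1000K\le k\le M/10$, and let $R=\lfloor k\sqrt{d/K}/8\rfloor$. Let $\nu_0,\nu_1$ be distributions on the integers of $[k-R/2,k+R/2]$ with equal moments of all orders up to $10d$. Then $\mathrm E_{j\sim\nu_0}Q_j$ and $\mathrm E_{j\sim\nu_1}Q_j$ have total variation distance at most $n^{-2}$.*

*Proof.* Let $y_0=\lfloor100KM/k\rfloor\le M/10$. For $j\ge k/2$, a uniform $j$-set has on average at least $49K$ elements in $[y_0]$. Chernoff's bound holds for sampling without replacement [18], so $\Pr[Y>y_0]\le e^{-6K}\le n^{-6}$.

For $\ell\le y\le y_0$, writing $(x)_i$ for the falling factorial, we have
$$Q_j(y)=\binom{y-1}{\ell-1}\frac{(j)_\ell\,(M-j)_{y-\ell}}{(M)_y}.$$
This is a polynomial in $j$. For complex $\zeta$,
$$Q_{k+\zeta}(y)=Q_k(y)\prod_{i=0}^{\ell-1}\left(1+\frac\zeta{k-i}\right)\prod_{i=0}^{y-\ell-1}\left(1-\frac\zeta{M-k-i}\right).$$
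Write the factors as $1+\gamma_i\zeta$, and let $\Gamma=\sum\gamma_i$ and $V=\sum\gamma_i^2$. Then $|\gamma_i|R\le1/2$, and
$$V\le\frac{4\ell}{k^2}+\frac{4y_0}{M^2}\le\frac{44K}{k^2},\qquad\text{so}\qquad R^2V\le d.$$
We use $|1+v|\le\exp(\operatorname{Re}v+|v|^2/2)$ for complex $v$, and $1+v\ge e^{v-v^2}$ for real $v$ with $|v|\le1/2$. For $|\zeta|\le R$ they give
$$|Q_{k+\zeta}(y)|\le Q_k(y)\,e^{R|\Gamma|+R^2V/2}\le e^{2d}\big(Q_{k+R}(y)+Q_{k-R}(y)\big).$$
Both $Q_{k+R}$ and $Q_{k-R}$ are probability distributions, so the right-hand side sums over $y$ to at most $2e^{2d}$.

Replace each $Q_{k+\zeta}(y)$ by its Taylor polynomial of degree $\lfloor10d\rfloor$. By Cauchy's estimate, for $|\zeta|\le R/2$ the errors sum to at most $4e^{2d}2^{-10d}\le n^{-4}$. The Taylor polynomials have equal expectations under $\nu_0$ and $\nu_1$. The total variation distance is therefore at most $n^{-4}+n^{-6}$. ∎

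### 4.2 Hard Profiles for Every Scoring Rule

We need two distributions with many equal moments. One should often reach a given position, and the other should almost never do as well. The last step of the next proof follows the argument used for the OR function in [16].

**Lemma 7.** *There is an absolute constant $B$ with the following property. Let $s$ be an integer with $1\le L\le s\le m$, and let $N=\lceil BsL\rceil$. There are distributions $\mu_0,\mu_1$ on $\{-N,\dots,N\}$ with equal moments up to order $s$ such that*
$$\mu_1(0)\ge1/10\qquad\text{and}\qquad\mu_0(\{-N,\dots,0\})\le10/m.$$

*Proof.* Let $g$ be a real polynomial of degree at most $s$, with $|g|\le1$ on $\{1,\dots,N\}$ and $|g|\le m$ on $\{-N,\dots,-1\}$. We first show that $|g(0)|\le10$. Suppose not, and scale $g$ down so that $|g(0)|=10$.

For $x\in[-N/2,N/2]$, interpolate $g(x)$ from the $2s$ nearest integers. Every Lagrange coefficient has absolute value at most one. To see this, translate and reflect so that $x\in[0,1/2]$ and the nodes are $-s+1,\dots,s$. In absolute value, the coefficient of node $i$ has numerator at most
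$$(s-x)\prod_{j=1}^{s-1}(j^2-x^2)\le s!\,(s-1)!$$
and denominator $(s-i)!\,(s-1+i)!\ge s!\,(s-1)!$. Thus $|g|\le20sm\le e^{5L}$ on $[-N/2,N/2]$.

By Bernstein's inequality, $|g|\le e^{6L}$ on the complex disk of radius $r=NL/(2s)$ about zero. The Taylor polynomial $g_0$ of degree $\lceil10L\rceil$ therefore differs from $g$ by at most $e^{6L}2^{-10L}\le1$ on $[0,r/2]$.

Let $J=\lfloor r/2\rfloor$, so that $BL^2/5\le J\le N$. We have $9\le|g_0(0)|\le11$, and $|g_0|\le2$ on $\{1,\dots,J\}$. Let $W$ be the maximum of $|g_0|$ on $[0,J]$. For $B$ large enough, Markov's inequality gives $|g_0'|\le2(11L)^2W/J\le W/4$ on this interval. Hence $W\le11+W/8$, and so $W\le13$. But then $|g_0(0)-g_0(1)|\le13/4<7$, a contradiction.

By linear programming duality, there are now numbers $a_i$ such that $g(0)=\sum_{0<|i|\le N}a_ig(i)$ for all $g$ of degree at most $s$, and
$$\sum_{i>0}|a_i|+m\sum_{i<0}|a_i|\le10.$$
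Consider the signed measure with mass $1$ at zero and mass $-a_i$ at each $i\ne 0$. Its moments up to order $s$ vanish. Its positive and negative parts have the same total mass, which lies in $[1,10]$. Normalizing them gives $\mu_1$ and $\mu_0$, respectively. ∎

**Theorem 8.** *In a large election, every scoring function satisfies*
$$\mathrm{apx}(\lambda,\ell,n)\le500\,\Phi\Big(\lambda;\,A(\ell+DL),\,\frac1{ADL}\Big).$$

*Proof.* Fix $k\ge A(\ell+DL)$ with $\lambda(k)>0$, and note that $k\ge AK$. We bound the ratio by $500$ times the term for $k$ in Definition 3. If $k>m/20$ or $\lambda(k)<\bar\lambda$, that term is at least $1/20$ by (1). So assume that neither holds.

Let $\Delta=\lceil k/(ADL)\rceil\le2k/(ADL)$. Apply Lemma 7 with $s=\lfloor10d\rfloor$, which satisfies $L\le s\le k\le m$. Let $\nu_0,\nu_1$ be the images of $\mu_0,\mu_1$ under $i\mapsto k-1+\Delta i$. Since
$$N\Delta\le\frac{22B}A\,k\sqrt{d/K},$$
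Lemma 6 applies to them, with center $k-1$, when $A$ is large enough.

Take $t\le m/2$ decoys, with $t$ chosen below. In the profile $P_0$ every decoy has distribution $\nu_0$. In the profile $P_z$ the decoy $z$ has distribution $\nu_1$ instead. By Lemmas 5 and 6, the output distributions of any protocol on $P_0$ and $P_z$ are within total variation distance $n\cdot n^{-2}$. So for some decoy $z$, the protocol returns $z$ on $P_z$ with probability at most
$$1/t+1/n.\tag{9}$$

We now bound the scores in $P_z$.

- The decoy $z$ has score at least $\lambda(k)/(10t)$.
- The fillers are symmetric, so each has score at most $m\bar\lambda/M\le2\bar\lambda$.
- By (1), each other decoy has score at most
$$\frac1t\Big(\lambda(k+\Delta)+\frac{10\lambda(1)}m\Big)+\lambda(M+1)\le\frac{\lambda(k+\Delta)}t+12\bar\lambda.$$

Every candidate other than $z$ thus achieves a ratio of at most
$$10\,\frac{\lambda(k+\Delta)}{\lambda(k)}+120\,t\,\frac{\bar\lambda}{\lambda(k)}.\tag{10}$$

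For version P, take $t=4$. Then (9) is below $1/2$, so (10) bounds $\mathrm{apx}^{\mathrm P}$.

For version E, take $t=\lceil\sqrt{\lambda(k)/\bar\lambda}\rceil\le\sqrt m+1$. The expected ratio is at most the sum of (9) and (10), which is at most
$$10\,\frac{\lambda(k+\Delta)}{\lambda(k)}+242\sqrt{\frac{\bar\lambda}{\lambda(k)}}.\qquad∎$$

## 5 The Optimal Approximation Ratio

Theorems 4 and 8, together with the monotonicity of $\Phi$, give our main result.

**Theorem 9.** *There is an absolute constant $A$ with the following property. Let $m\ge A$, $n\ge m^A$ and $1\le\ell\le m$. Put $K=\ell+\ln n$ and $D=\sqrt{K\ln n}$. For every scoring function $\lambda$, and for both versions of the ratio,*
$$\frac1A\,\Phi\Big(\lambda;\frac KA,\frac{A\ln m}D\Big)\ \le\ \mathrm{apx}(\lambda,\ell,n)\ \le\ A\,\Phi\Big(\lambda;A(\ell+D\ln m),\frac1{AD\ln m}\Big).$$
*The lower bound is achieved by showing each voter one slate and asking for at most $\ell$ favorites from it.*

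We first apply the theorem to the worst scoring rule.

**Corollary 10.** *In a large election with $K\le m$,*
$$\Omega\Big(\sqrt{K/m}\Big)\le\inf_\lambda\mathrm{apx}^{\mathrm E}(\lambda,\ell,n)\le O\Big(\sqrt{(\ell+DL)/m}\Big).$$
*The two sides differ by a factor of $O(\sqrt{\log m})$, and both are $\Theta(\sqrt{\ell/m})$ if $\ell\ge\ln n\ln^2m$. The displayed bounds without the square roots hold for $\mathrm{apx}^{\mathrm P}$. If $K>m$, both infima are $\Theta(1)$.*

*Proof.* The lower bounds follow from $\bar\lambda/\lambda(k)\ge k/m$. For the upper bounds, take $k$-approval with $k=\lceil A(\ell+DL)\rceil$. If this exceeds $m$, the bounds are trivial. Finally, $DL\le KL$ always holds, and $DL\le K\le2\ell$ when $\ell\ge dL^2$. ∎

By comparison, Proposition 1(a) limits truncated ballots to an expected ratio of $(\ell+1)/m$ for $(\ell+1)$-approval.

For $k$-approval we can locate the point at which near-optimal winners become unavailable, up to a constant factor. We use a theorem of Paturi [17]: a polynomial that is within $1/3$ of the indicator of $i\le0$ at all integers $i\in[-N,N]$ has degree $\Omega(N)$.

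**Theorem 11.** *Consider $k$-approval in a large election.*

(a) *If $k\le K/51$, some protocol achieves ratio $1-2/m^2$ with probability at least $1-1/m^2$.*

(b) *If $AK\le k\le m/A$, then $\mathrm{apx}^{\mathrm P}\le1/3$.*

(c) *If $A(\ell+DL)\le k\le m$, then $\mathrm{apx}^{\mathrm E}=\Theta(\sqrt{k/m})$ and $\mathrm{apx}^{\mathrm P}=\Theta(k/m)$.*

*Proof.* In case (a) we have $\lambda^-=\lambda$ and $\mathrm{OPT}\ge1/m$, so the claim follows from (6). Case (c) follows from Theorem 9, since $\bar\lambda=k/m$.

For (b), Paturi's theorem and linear programming duality give distributions $\mu_0,\mu_1$ on $\{-N,\dots,N\}$, with $N=O(d)$, that have equal moments up to order $10d$ and satisfy
$$\mu_1(i\le0)-\mu_0(i\le0)\ge2/3.$$
Shift them by $k-1$. Since $k\sqrt{d/K}\ge Ad$, Lemma 6 applies. Use them in the proof of Theorem 8 with $t=4$.

The distinguished decoy has score at least $1/6$. Every other decoy has at most a third of its score, and every filler has score at most $2k/m\le1/18$. By (9), the distinguished decoy is returned with probability less than $1/2$. ∎

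In particular, suppose that $k\le m/A$ and that $k$ is at least a sufficiently large constant times $\ell+\log m$. Then the number of voters needed to find a $\frac12$-approximate $k$-approval winner with probability $1/2$ is $2^{\Theta(k)}$.

The width of the window plays no role in the ratios of Theorem 11(c). The next rule shows its effect.

**Example.** The top-$k$ Borda rule has $\lambda(p)=\max\{k+1-p,0\}$, so $\bar\lambda=\Theta(k^2/m)$. Let $k\ge2k_0$ and $1/k\le\delta\le1$. At a position where $\lambda(p)\ge4\delta k$, the function loses at most half of its value across the window. At $p=k+1-\lceil\delta k/2\rceil$ it falls from $\Theta(\delta k)$ to zero. Thus
$$\Phi^{\mathrm E}(\lambda;k_0,\delta)=\Theta\big(\min\{1,\sqrt{k/(\delta m)}\}\big).$$
In a large election with $2A(\ell+DL)\le k\le m$, the optimal expected ratio is therefore $\min\{1,\sqrt{kD/m}\}$, up to a factor of $O(\sqrt{\log m})$. With polynomially many voters this is $\min\{1,\ell^{1/4}\sqrt{k/m}\}$, up to logarithmic factors.

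## 6 Conclusion

Neither truncated ballots nor random subsets make the best use of a few names per voter. Varying the size of the slate makes the Dowdall rule easy. In large elections, one slate per voter also matches every adaptive protocol on every scoring rule, up to the constant and logarithmic factors of Theorem 9.

Three questions remain open. The first is to close the logarithmic gaps between the parameters in Theorem 9. The second is to find the ratio of each rule when $n$ is close to $m$, since our general bounds need $n\ge m^A$ for a large $A$. The third is to account for the effort of reading a slate. Our model charges only for the names a voter gives, and some of our slates contain most of the candidates.
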